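# The Large-Delay Price of Separate Energy Management in Energy-Neutral Source-Channel Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** An energy-harvesting sensor divides its energy between a source encoder, which fills a data queue, and a channel encoder, which drains it. This work determines the cost in delay of managing the two encoders separately. We assume an infinite battery, independent i.i.d. observation and channel states, and a nondegenerate optimal operating point at which both rates fluctuate. If neither encoder sees the queue or the state of the other, the least excess distortion at mean queue length $L$ is asymptotic to $\kappa_{\rm sep}/L^2$, with an explicit constant. It is attained when each encoder regulates a private queue as though the other ran at a constant rate. Joint management gives a strictly smaller constant. When the two rates have equal variance, separation at least doubles the delay needed for a vanishing excess distortion. Finally, messages between the encoders at rate $o(L^{-2})$ leave $\kappa_{\rm sep}$ unchanged, whereas any rate much larger than $L^{-2}\log L$ attains the joint constant.

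## I. Introduction

Sensors that live on harvested energy are expected to report on their environment indefinitely. Over short links, compressing a measurement can cost as much energy as transmitting it. The two tasks are usually performed by different modules joined by a data queue. It is therefore attractive to give each module a share of the energy and let it adapt only to its own conditions.

Castiglione, Simeone, Erkip and Zemen [1] studied this architecture. They found that separate management is optimal when the queue only has to be stable. For delay, they tested a heuristic in which each encoder is designed against a constant-rate model of the other. On a small finite-buffer example, it performed worse than joint management. This leaves open whether the loss belongs to the heuristic or to separation itself.

In this paper we ask for the best delay-distortion trade-off over *all* separate policies. The encoders may have unlimited memory, a common clock and common randomness, but neither observes the queue. The problem is decentralized, so dynamic programming on the queue length does not apply.

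Earlier results on such trade-offs concern a single decision maker. Inverse-square lower bounds were obtained by Tse [2] for buffered compression and by Berry and Gallager [3] for fading channels. Policies within logarithmic factors of this order appear in [4], [5]. The closest work is that of Castiglione and Matz [6]. For the model of [1] with finite buffers, they prove an inverse-square lower bound in the buffer sizes and match it, up to squared logarithms, with a joint policy. Offline scheduling is treated in [7]. To our knowledge, the optimal trade-off for separate encoders has not been determined.

Several of our tools are borrowed. Centralized drift control with quadratic cost leads to a familiar Riccati equation [8], [9]. The link between control effort and Fisher information is known for diffusions [10]. Constant-rate interfaces underlie effective capacity [11]. We also use the rectangle property of protocols [12] and event-triggered sampling [13].

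Under the assumptions of Sec. II, the contributions are as follows. (*i*) We prove a lower bound for all separate policies (Sec. III-A). (*ii*) We show that the constant-rate idea of [1], run on private queues, meets this bound asymptotically (Sec. III-B). (*iii*) We compute the joint benchmark, and hence the exact asymptotic price of separation (Sec. IV). (*iv*) We locate, within a logarithmic factor, the signalling rate at which this price disappears (Sec. V).

## II. System Model

This section gives the model, the assumptions and the classes of policies. Logarithms are natural, and $C,c$ denote positive constants that depend only on the model.

In slot $k$ the sensor harvests energy $E_k\ge0$, the observation state is $Q_k$ and the channel state is $H_k$. The three processes are independent. The harvest is stationary ergodic with mean $\bar E$. The states are i.i.d. on finite sets, and every value has positive probability.

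The source encoder selects a distortion and an energy $(D_k,T_{s,k})$ from a compact subset of $\mathbb R_+^2$, which may depend on $Q_k$. It produces $f_k=f^{Q_k}(D_k,T_{s,k})$ bits. The channel encoder selects $T_{t,k}\in[0,T_{\max}]$ and can send $g_k=g^{H_k}(T_{t,k})$ bits. These functions are continuous with values in $[0,B]$. Each encoder has a *sleep* action, which uses no energy and handles no bits.

The data queue starts empty and evolves as
$$X_{k+1}=[X_k-g_k]^++f_k=X_k+f_k-g_k+I_k, \tag{1}$$
where $I_k=[g_k-X_k]^+$ is the unused service. The battery is infinite, and energy cannot be spent before it is harvested.

### A. Operating Point

Fix an energy price $\lambda>0$ and a bit price $\mu>0$. For real $p$, the *$p$-actions* of the two encoders minimize, respectively,
$$D+\lambda T_s+(\mu+p)f^q(D,T_s)\qquad\text{and}\qquad \lambda T_t-(\mu+p)g^h(T_t).$$
Quantities evaluated at the $0$-actions carry a star. Throughout, we assume that $\lambda,\mu$ can be chosen so that the following hold.

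- **(A1)** In every state the $0$-action is unique and is either smooth or locked. *Smooth* means that it is an interior point, near which the objective is $C^3$ with positive definite Hessian. *Locked* means that it remains the $p$-action for all small $|p|$, as for a transmitter that is off in a deep fade. Each encoder has a smooth state.
- **(A2)** Bits and energy balance: $\mathbb Ef^*=\mathbb Eg^*=:\bar f$ and $\mathbb E[T_s^*+T_t^*]=\bar E$.
- **(A3)** The variances $\sigma_s^2=\operatorname{Var}f^*$ and $\sigma_t^2=\operatorname{Var}g^*$ are positive.

Global convexity is not required, but operating points that need time sharing are excluded. Put $D_\infty=\mathbb ED^*$.

The *increments* of the encoders are $z_s=f-\bar f$ and $z_t=\bar f-g$. The *regret* $\rho_s$ or $\rho_t$ of an action is the excess of its objective, at $p=0$, over the minimum.

By compactness and the implicit function theorem, the $p$-action in each state $\omega$ is $C^2$ in $p$ near $0$. It minimizes $\rho+pz$, so $d\rho/dp=-p\,dz/dp$. Hence, for either encoder,
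$$z=z^*(\omega)-a(\omega)p+O(p^2),\qquad \rho=\tfrac12a(\omega)p^2+O(|p|^3). \tag{2}$$
Here $a(\omega)>0$ in smooth states and $a(\omega)=0$ in locked states. Let $a_s,a_t>0$ be the means of $a(\omega)$ for the two encoders. They measure how strongly the two rates respond to the bit price.

It follows that *every* action satisfies, for small $|p|$,
$$\rho+pz\ge pz^*-\tfrac12a(\omega)p^2-C|p|^3,\qquad (z-z^*)^2\le C\rho. \tag{3}$$
The second inequality is the first with $p=-c(z-z^*)$. Finally, (A2) gives, for any policy and with $\rho_k=\rho_{s,k}+\rho_{t,k}$,
$$\mathbb ED_k-D_\infty=\mathbb E\rho_k+\lambda\big(\bar E-\mathbb E[T_{s,k}+T_{t,k}]\big)+\mu\,\mathbb E[g_k-f_k]. \tag{4}$$
The same identity holds for time averages whenever they exist.

**Example 1.** Take the first compression model of [1] with unit parameters. Then $D=1/(1+q)+v_qe^{-R}$ and $f=R/T_s$, where $v_q=q/(1+q)$. Allow $R\in[0,10]$ and $T_s\in[0.1,1]$, or sleep with $D=1$. Let $g=\ln(1+hT_t)$ and $T_{\max}=1$. Choose equiprobable states with
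$$v_q\in\{e^{16/9}/16,\ e^{25/9}/20\},\qquad h\in\{9e^4,\ 9e^5\},$$
and set $\lambda=1/4$ and $\mu=1/36$.

Minimizing the source objective over all $T_s>0$ leaves $v_qe^{-R}+2\sqrt{\lambda\mu R}$, up to a constant. Its only positive local minimum is at $R=16/9$ or $R=25/9$, respectively. This minimum is nondegenerate because $R>1/2$, and it beats sleep because $e^R-1>2R$. Thus $T_s^*\in\{4/9,5/9\}$ and $f^*\in\{4,5\}$. For the channel, $T_t^*=1/9-1/h$ and $g^*\in\{4,5\}$. Assumptions (A1)–(A3) hold with $\bar E=(11-e^{-4}-e^{-5})/18$.

### B. Problem Definition

A policy *achieves* $(\bar D,L)$ if, almost surely,
$$\limsup_n\frac1n\sum_{k\le n}D_k\le\bar D,\qquad \limsup_n\frac1n\sum_{k\le n}X_k\le L.$$
As in [1], delay is measured by mean queue length. All policies may use the harvests so far and a common random seed. Let $\Omega$ denote the seed together with the whole harvest sequence. It is independent of the states.

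In a *joint* policy, both actions may depend on all present and past states.

In a *separate* policy, the harvest is split in a fixed proportion between two batteries. The source action depends on the states only through $Q_1,\dots,Q_k$, and the channel action only through $H_1,\dots,H_k$.

In a separate policy *with signalling rate $r$*, the encoders also exchange a fixed finite number of discrete symbols after each slot. Each symbol is a function of what its sender knows, and later actions may depend on it. If $M_k$ is the exchange after slot $k$, we require
$$\limsup_n n^{-1}\mathsf H(M_1,\dots,M_n\mid\Omega)\le r,$$
where $\mathsf H$ is entropy. Silence counts as a symbol, so information carried by timing is charged.

Let $D_{\rm joint}(L)$, $D_{\rm sep}(L)$ and $D_r(L)$ be the infima of the achievable $\bar D$ in these three classes. Let $-\zeta=-2.3381\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$, and define
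$$w_s=\frac{\sigma_s^4}{2a_s},\qquad w_t=\frac{\sigma_t^4}{2a_t},\qquad w_{\rm joint}=\frac{(\sigma_s^2+\sigma_t^2)^2}{2(a_s+a_t)},$$
$$\kappa_{\rm sep}=\frac{4\zeta^3}{27}\Big(w_s^{1/3}+w_t^{1/3}\Big)^3,\qquad \kappa_{\rm joint}=\frac{4\zeta^3}{27}\,w_{\rm joint}. \tag{5}$$

## III. Separate Energy Management

In this section we first bound the performance of all separate policies and then exhibit a class that meets the bound.

### A. A Lower Bound

**Proposition 2.** *Assume (A1)–(A3), and let $\beta=\sigma_s^2/(2a_s)+\sigma_t^2/(2a_t)$. For any $r=r(L)\ge0$,*
$$\liminf_{L\to\infty}L^2\big[D_r(L)-D_\infty+\beta r\big]\ge\kappa_{\rm sep}.$$
*In particular, $\liminf_{L\to\infty} L^2[D_{\rm sep}(L)-D_\infty]\ge\kappa_{\rm sep}$.*

**Remark 3.** The bound combines two facts. First, an encoder must pay to keep its cumulative output predictable, and the payment is proportional to the Fisher information of that output. This quantity is invariant under translation, so a prearranged time-varying schedule does not reduce the payment. Second, if one of two independent quantities almost always exceeds the other, then some fixed number almost always lies between them. Each encoder thus needs its own margin, and the two margins add up in the queue.

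We turn these facts into two lemmas. Consider a window of $n$ consecutive slots, relabelled $1,\dots,n$. Let $\mathcal G_0$ be generated by $\Omega$ and all states before the window, and let $\mathcal G_j=\sigma(\mathcal G_0,M_1,\dots,M_j)$.

Let $z,\rho,\sigma^2,a$ refer to one encoder, or to the sums over both, and put $w=\sigma^4/(2a)$. Let $N$ be an independent logistic variable with density $(4\tau)^{-1}\operatorname{sech}^2(x/2\tau)$, and set
$$U_j=N+z_1+\dots+z_j.$$
The Fisher information of a density $\phi^2$ is $J=4\int(\phi')^2$. Let $J_j$ be the expected Fisher information of the conditional law of $U_j$ given $\mathcal G_{j-1}$.

**Lemma 4.** *For any policy and all $\tau\ge C$,*
$$\frac w4\sum_{j=1}^nJ_j\le\Big(1+\frac C\tau\Big)\sum_{j=1}^n\mathbb E\rho_j+\frac{\sigma^2}{2a}\Big[\mathsf H(M_1,\dots,M_n\mid\mathcal G_0)+\ln n+C\Big]+\frac{Cn}{\tau^3}.$$

*Proof.* Let $e^{-V}$ be the density of $U_j$ given $\mathcal G_{j-1}$. For $m\le3$, the $m$th derivative of the logistic density is bounded in modulus by $C\tau^{-m}$ times the density. Mixtures of its translates inherit this bound, so $|V^{(m)}|\le C\tau^{-m}$ for $m=1,2,3$. Integration by parts gives
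$$\mathbb EV''(U_j)=\mathbb EV'(U_j)^2=J_j.$$
Replacing $U_j$ by $U_{j-1}$ changes either expectation by $O(\tau^{-3})$.

Write $\mathsf h$ for differential entropy, and put
$$d_j=\mathsf h(U_j\mid\mathcal G_{j-1})-\mathsf h(U_{j-1}\mid\mathcal G_{j-1}).$$
Entropy is at most cross-entropy. Therefore
$$d_j\ge\mathbb E[V(U_j)-V(U_{j-1})]\ge\mathbb E\big[V'(U_{j-1})z_j+\tfrac12V''(U_{j-1})z_j^2\big]-C\tau^{-3}.$$

Put $b=\sigma^2/(2a)$ and apply (3) with $p=bV'(U_{j-1})$. The second part of (3) gives $z_j^2=(z_j^*)^2+O(\sqrt{\rho_j})$. The states of slot $j$ are independent of $(V,U_{j-1})$, and $z_j^*$ has mean $0$ and variance $\sigma^2$. Hence
$$\mathbb E\rho_j+b\,d_j\ge\tfrac12(b\sigma^2-ab^2)J_j-C\tau^{-2}\,\mathbb E\sqrt{\rho_j}-C\tau^{-3}.$$
The coefficient of $J_j$ equals $w/4$. Also $2\tau^{-2}\sqrt\rho\le\tau^{-1}\rho+\tau^{-3}$.

It remains to sum the $d_j$. Conditioning on $M_j$ lowers $\mathsf h(U_j\mid\mathcal G_{j-1})$ by at most $\mathsf H(M_j\mid\mathcal G_{j-1})$. Thus
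$$\sum_jd_j\le \mathsf h(U_n)-\mathsf h(N)+\mathsf H(M_1,\dots,M_n\mid\mathcal G_0).$$
Since $\mathbb EU_n^2\le C(n^2+\tau^2)$ and $\mathsf h(N)=\ln\tau+2$, the Gaussian entropy bound gives $\mathsf h(U_n)-\mathsf h(N)\le\ln n+C$. ∎

For $K>0$, let $W_K(y)=K$ for $y<0$ and $W_K(y)=\min(y,K)$ for $y\ge0$. For $\theta>0$, define
$$e_K(w,\theta)=\inf_Y\Big\{\frac w4J(Y)+\theta\,\mathbb EW_K(Y)\Big\},$$
where $Y$ ranges over random variables with finite Fisher information.

**Lemma 5.** *We have $\liminf_{K\to\infty}e_K(w,\theta)\ge\zeta w^{1/3}\theta^{2/3}$. Moreover, if $Y_s,Y_t$ are independent with finite Fisher information and $Y=Y_s+Y_t$, then*
$$\frac{w_s}4J(Y_s)+\frac{w_t}4J(Y_t)+\theta\,\mathbb E\min(Y^+,2K)\ge e_K(w_s,\theta)+e_K(w_t,\theta)-4\theta K\sqrt{\Pr(Y<0)}. \tag{6}$$

*Proof.* Take near-minimizing densities $\phi_K^2$ along a sequence that realizes the lower limit, which we may assume finite. The $\phi_K$ are bounded in $H^1(\mathbb R)$. For $K\ge K'$, their squared mass outside $[0,K']$ is $O(1/K')$. A subsequence therefore converges, in $L^2$ and weakly in $H^1$, to a unit vector $\phi$ that vanishes on $(-\infty,0]$.

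By lower semicontinuity, the lower limit is at least $w\int(\phi')^2+\theta\int y\phi^2$. This is at least the lowest Dirichlet eigenvalue of $-w\,d^2/dy^2+\theta y$ on $(0,\infty)$. The positive eigenfunction is $\mathrm{Ai}((\theta/w)^{1/3}y-\zeta)$, with eigenvalue $\zeta w^{1/3}\theta^{2/3}$.

For (6), choose $x$ by continuity so that $\Pr(Y_s<x)=\Pr(Y_t<-x)$. By independence, this common value is at most $\sqrt{\Pr(Y<0)}$. If neither of the two events occurs, then
$$W_K(Y_s-x)+W_K(Y_t+x)\le\min(Y^+,2K).$$
Otherwise the left side is at most $2K$. Now apply the definition of $e_K$ to $Y_s-x$ and $Y_t+x$. ∎

*Proof of Proposition 2.* Consider policies with signalling rate $r$ that achieve $(D_\infty+\varepsilon,L)$, with $L\to\infty$. We may assume $\varepsilon=O(L^{-2})$, since otherwise there is nothing to prove.

Bounded increments give $\sum_{k\le m}X_k\ge X_m^2/(2B)$. Hence the bounded variables $X_m/m$ tend to $0$ almost surely and in mean. Write $\operatorname{avg}$ for the upper limit of time-averaged expectations. By (1), (4), the energy constraint and Fatou's lemma for bounded variables,
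$$\operatorname{avg}(\rho+\mu I)\le\varepsilon,\qquad \operatorname{avg}\min(X/L,2K)\le1. \tag{7}$$

Fix $\theta,K>0$ and $\eta\in(0,1)$. Divide time into windows of length $n=\lceil L^{5/2}\rceil$. In each window, form $U_{s,j}$ and $U_{t,j}$ with independent logistic variables $N_s,N_t$ of scale $\tau=\eta L$.

Given $\mathcal G_0$, the two state sequences in the window are independent. Each symbol of a given transcript constrains only the states of its sender. Conditioning on the transcript therefore restricts the two sequences to a product set and preserves their independence. The queue length $X_1$ at the start of the window is $\mathcal G_0$-measurable. Thus, given $\mathcal G_{j-1}$, the variables
$$Y_s=\frac{X_1+U_{s,j}}L+\sqrt\eta,\qquad Y_t=\frac{U_{t,j}}L$$
are independent. By (1), their sum is
$$Y=\frac{X_{j+1}-(I_1+\dots+I_j)+N_s+N_t}{L}+\sqrt\eta.$$
From (7) and Markov's inequality,
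$$\operatorname{avg}\min(Y^+,2K)\le1+C\sqrt\eta,\qquad \operatorname{avg}\mathbf 1\{Y<0\}\le C\sqrt\eta+\frac{n\varepsilon}{\mu L\sqrt\eta}.$$
The last term tends to $0$ as $L\to\infty$.

Apply (6) conditionally on $\mathcal G_{j-1}$, and average over slots and windows, using Jensen's inequality for the square root. Division by $L$ multiplies Fisher information by $L^2$, and Lemma 4 bounds the resulting terms. Since $\mathcal G_0$ determines $\Omega$ and all earlier messages, the chain rule bounds the entropy terms by $r$ per slot in the limit. We obtain
$$L^2\Big[\Big(1+\frac C\tau\Big)\varepsilon+\beta r+\frac{C\ln n}n+\frac C{\tau^3}\Big]+\theta(1+C\sqrt\eta)\ge e_K(w_s,\theta)+e_K(w_t,\theta)-C\theta K\eta^{1/4}-o(1).$$

Let $L\to\infty$, then $\eta\to0$, then $K\to\infty$. With $A=\zeta(w_s^{1/3}+w_t^{1/3})$, this gives
$$\liminf L^2(\varepsilon+\beta r)\ge A\theta^{2/3}-\theta.$$
The choice $\theta=(2A/3)^3$ yields $4A^3/27=\kappa_{\rm sep}$. ∎

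### B. Constant-Rate Class of Policies

Given $(\sigma^2,a)$ and a small weight $\gamma>0$, put $w=\sigma^4/(2a)$ and $\ell=(w/\gamma)^{1/3}$. For $y>0$, define
$$V(y)=-\frac{\sigma^2}a\ln\mathrm{Ai}(y/\ell-\zeta),\qquad P=V'.$$
The associated *price rule* is
$$p(x)=\min\big\{P(\max(x,B)+x_0),\ \ell^{-1/4}\big\}, \tag{8}$$
where $x_0$ is a large constant fixed below.

In a *constant-rate policy*, the encoders keep private queues, both starting at zero:
$$X^s_{k+1}=[X^s_k-\bar f]^++f_k,\qquad X^t_{k+1}=[X^t_k-g_k]^++\bar f. \tag{9}$$
Encoder $i\in\{s,t\}$ takes its $p(X^i_k)$-action. It computes the rule from its own $(\sigma_i^2,a_i)$ and a common $\gamma$. A small correction, given in the proof, ensures energy neutrality.

**Proposition 6.** *Under (A1)–(A3),*
$$\lim_{L\to\infty}L^2\big[D_{\rm sep}(L)-D_\infty\big]=\kappa_{\rm sep},$$
*and constant-rate policies attain this limit.*

**Remark 7.** If each action depends only on the current local state, as it eventually does in the stability-optimal class of [1], the queue is a reflected random walk. Its mean length is then inversely proportional to the unused service [14], so the excess distortion decays only as $1/L$. Private memory improves this to $1/L^2$ with no feedback from the real queue.

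We first analyze a single queue (1), ignoring the battery. Both encoders take $p_k$-actions, with $p_k$ determined by the past. One of them may be replaced by a dummy with constant rate $\bar f$ and no regret, which covers (9). Let $\rho,\sigma^2,a$ be the sums over the real encoders, and let $\bar\rho(p)$ be the mean regret at price $p$. Put
$$\Lambda=\zeta w^{1/3}\gamma^{2/3}=\zeta w/\ell^2,\qquad \nu(y)=1/y+1/\ell.$$
For use in Sec. V, the price may be computed from an estimate of the queue.

**Lemma 8.** *There is an $x_0$ such that the following holds for all small $\gamma>0$ and $\eta\ge0$. Suppose that $p_k=p(\hat X_k)$, where $\hat X_k\ge0$ and $|\hat X_k-X_k|\le\eta/\nu(X_k+x_0)$. Then there is a continuous function $\Phi$, bounded below, such that*
$$(1-\delta)\big(\bar\rho(p_k)+\gamma X_k\big)+\mathbb E\big[\mu I_k+\Phi(X_{k+1})-\Phi(X_k)\mid\text{past}\big]\le(1+\delta)\Lambda, \tag{10}$$
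*where $\delta=C(\eta^2+\ell^{-1/4})$. Also,*
$$\nu(X_k+x_0)^2+p_k^2\le C\big(\bar\rho(p_k)+\ell^{-2}\big). \tag{11}$$

*Proof.* Write $y=X_k+x_0$, $p=p_k$, $\nu=\nu(y)$ and $z=f_k-g_k$. Expectations are conditional on the past. Until $x_0$ is fixed, constants do not depend on it.

The Airy equation gives
$$\tfrac12\sigma^2P'-\tfrac12aP^2=\Lambda-\gamma y. \tag{12}$$
Let $v(u)=-\mathrm{Ai}'(u-\zeta)/\mathrm{Ai}(u-\zeta)$, so that $P(y)=\sigma^2v(y/\ell)/(a\ell)$. The function $v(u)+1/u$ is analytic at $0$. As $u\to\infty$, the standard expansions [15, §9.7] show that $v\sim\sqrt u$ and that $v',v''$ are bounded. Hence
$$P\ge-C\nu,\qquad P^2\le C(\nu^2+\gamma y),\qquad |P'|\le C\nu^2,\qquad |P''|\le C\nu^3.$$
There is also a $u_0\in(0,1)$ such that $aP(y)\le-0.9\sigma^2/y$ for $y\le u_0\ell$.

Let $\hat P$ be the first entry of the minimum defining $p(\hat X_k)$. Its argument is within $\eta/\nu+B\le y/2$ of $y$, so
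$$|\hat P-P(y)|\le C(\eta\nu+\nu^2).$$
For large $x_0$ and small $\eta,\gamma$, it follows that $-C\nu\le p\le\ell^{-1/4}$, and that $ap\le-0.85\sigma^2/y$ when $y\le u_0\ell$. All prices are thus small, and (2) gives
$$\mathbb Ez=-ap+O(p^2),\qquad \mathbb Ez^2=\sigma^2+O(|p|),\qquad \bar\rho(p)=\tfrac12ap^2+O(|p|^3).$$
These facts imply (11).

Define, as a function of $y=x+x_0$,
$$\Phi=V(y)+K_0y^{-1/2}+\ell^{-5/2}y^2,\qquad K_0=1+4\mu(x_0+B)^{3/2}.$$
We estimate the change in each term under $y\mapsto y+z$, and then account for $I_k$.

*First term.* Suppose that $p=\hat P$. Taylor's formula and (12) give
$$\bar\rho(p)+\mathbb E[V(y+z)-V(y)]=\Lambda-\gamma y+\tfrac12a(p-P)^2+O(|P|^3+\nu^3).$$
Here $|P|\le\ell^{-1/4}+C\nu$, so $|P|^3\le C\nu^3+C\ell^{-1/4}(\nu^2+\gamma y)$. The right side is therefore at most
$$\Lambda-\gamma y+C(\eta^2+\ell^{-1/4})(\nu^2+\gamma y)+C\nu^3. \tag{13}$$
Suppose instead that $p=\ell^{-1/4}<\hat P$, which we call the capped case. Then $y>u_0\ell$, so $\nu\le C/\ell$ and $P\ge p-C/\ell$. The same left side is now at most $-ap^2/4+C\ell^{-2}\le0$.

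*Second term.* We have
$$\mathbb E[(y+z)^{-1/2}-y^{-1/2}]=-\tfrac12y^{-3/2}\,\mathbb Ez+\tfrac38y^{-5/2}\,\mathbb Ez^2+O(y^{-7/2}).$$
For $y\le u_0\ell$, this is at most $-0.05\sigma^2y^{-5/2}+Cy^{-7/2}$. Since $K_0\ge1$, we can fix $x_0$ so large that the second term cancels $C\nu^3$ in (13) throughout this range. For $y>u_0\ell$, the bound $|p|\le C(\ell^{-1}+\sqrt{\gamma y})$ shows that the second term changes by $O(\ell^{-5/2})$. In that range $\nu^3=O(\ell^{-3})$.

*Third term.* Its expected change is at most $\ell^{-5/2}(2y\,\mathbb Ez+B^2)$. Since $\mathbb Ez\le C\nu$, this is at most $C\ell^{-1/2}(\ell^{-2}+\gamma y)$. In the capped case it is at most
$$-a\ell^{-11/4}y+B^2\ell^{-5/2}\le\Lambda-\gamma y.$$

*Unused service.* If $I_k>0$, then both $y+z$ and $y+z+I_k$ lie in $[x_0-B,x_0+B]$. On this interval $\Phi'\le-\mu$ for large $\ell$, by the choice of $K_0$. Adding $I_k$ thus lowers $\Phi$ by at least $\mu I_k$.

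Summing the four estimates and eliminating $\nu^2$ by (11) gives (10). ∎

*Proof of Proposition 6.* The lower bound is Proposition 2. We prove the upper bound in four steps.

*Step 1: time averages.* Consider the queue of Lemma 8 with $\hat X_k=X_k$. Since $f^*-g^*$ has mean zero and positive variance, some state gives $f-g\le-c$ at all sufficiently small prices. We take $x_0$ large enough for this to cover the prices used.

During a run of that state, the queue decreases until $X_k\le g_k\le B$. The price (8) is constant on $[0,B]$, so $X_{k+1}$ is then one fixed value. This value is an atom of the chain. From any bounded set it is reached within a bounded time, with probability bounded away from zero. By (10), the drift of $\Phi$ is at most $-1$ outside a bounded set.

Foster's criterion and the ergodic theorem [16, Chs. 11 and 17] now show that the chain is positive Harris recurrent, with deterministic time averages $\langle\cdot\rangle$. Summing (10) and using Fatou's lemma,
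$$\langle\rho\rangle+\mu\langle I\rangle+\gamma\langle X\rangle\le(1+o(1))\,\zeta w^{1/3}\gamma^{2/3}\qquad(\gamma\to0). \tag{14}$$
One more slot of the same state after the atom leaves service unused. Hence $\langle g-f\rangle=\langle I\rangle>0$.

*Step 2: the real queue.* Apply Step 1 to both queues in (9). The real queue satisfies $X_k\le X_k^s+X_k^t$ by induction, because
$$[X_k^s+X_k^t-g_k]^++f_k\le[X_k^s-\bar f]^++\bar f+[X_k^t-g_k]^++f_k.$$
Moreover, $\langle g-f\rangle=\langle I^s\rangle+\langle I^t\rangle>0$.

*Step 3: energy neutrality.* For each private queue, $\langle I\rangle=a\langle p\rangle+O(\langle p^2\rangle)$. By (11) and (14), both $\langle p^2\rangle$ and $\langle p\rangle$ are $O(\gamma^{2/3})$. Energies are $C^2$ in $p$, and $p_k$ is independent of the current state. The mean energy spent is therefore $\bar E+O(\gamma^{2/3})$.

In one smooth source state, shift $T_s$ by a constant $O(\gamma^{2/3})$ so that the mean becomes $\bar E-\gamma$. Adjust $D$ to keep $f$ unchanged, which is possible because $\partial f/\partial D=-1/(\mu+p)\ne0$. No queue is affected. At a $p$-action, $D+\lambda T_s$ is stationary along the level curve of $f$, so the regret changes by only $O(\gamma^{4/3})$.

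Split the harvest so that each battery receives more on average than its encoder spends. Each encoder computes its nominal actions and private queue as above, but sleeps whenever its battery cannot pay. By the ergodic theorem, this happens finitely often, almost surely.

After the last such slot, the actual and nominal real queues obey (1) with the same inputs. Since $\langle g-f\rangle>0$, the larger one eventually satisfies $X_k\le g_k$, and the two coincide from then on. Time averages are thus unchanged.

By (4) and (14), the policy achieves a pair $(D_\infty+\varepsilon_\gamma,L_\gamma)$ with
$$\varepsilon_\gamma+\gamma L_\gamma\le(A+o(1))\gamma^{2/3},\qquad A=\zeta(w_s^{1/3}+w_t^{1/3}). \tag{15}$$

*Step 4: choice of $\gamma$.* By (7), $\varepsilon_\gamma\ge0$, so $\gamma^{1/3}L_\gamma$ is bounded. Let $x$ be a limit point. For $x'>x$, apply the lower bound with $L=x'\gamma^{-1/3}$. Together with (15), it gives $4A^3/(27x'^2)+x\le A$.

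Letting $x'\downarrow x$ forces $x=2A/3$, because $4A^3/(27x^2)+x$ has its unique minimum $A$ there. Hence
$$L_\gamma\sim\tfrac23A\gamma^{-1/3},\qquad \varepsilon_\gamma\le(\tfrac13A+o(1))\gamma^{2/3}.$$
For fixed $\xi>1$, take $\gamma^{1/3}=2A\xi/(3L)$. Then $L_\gamma\le L$ for large $L$, and $\limsup L^2\varepsilon_\gamma\le\xi^2\kappa_{\rm sep}$. Let $\xi\downarrow1$. ∎

## IV. Joint Energy Management

In this section we compute the centralized benchmark and compare the two constants.

**Proposition 9.** *Under (A1)–(A3),*
$$\lim_{L\to\infty}L^2\big[D_{\rm joint}(L)-D_\infty\big]=\kappa_{\rm joint}.$$
*The limit is attained by policies in which each encoder sees only its own state, the queue length and the level of a shared battery. Moreover,*
$$\sqrt{\frac{\kappa_{\rm sep}}{\kappa_{\rm joint}}}\ \ge\ \frac{(\sigma_s+\sigma_t)^2}{\sigma_s^2+\sigma_t^2}\ >\ 1, \tag{16}$$
*with equality on the left if and only if $a_s/\sigma_s=a_t/\sigma_t$.*

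**Remark 10.** The left side of (16) is the limiting factor by which separation increases the delay needed for distortion $D_\infty+\varepsilon$, as $\varepsilon\to0$. It is at least $2$ when $\sigma_s=\sigma_t$. In the finite-buffer experiment of [1], the loss was attributed to the source encoder's lack of channel state information. In the present regime, that information has no leading-order value once the buffers are visible.

*Proof.* For the lower bound, repeat the proof of Proposition 2 with no messages and the single increment $z=f-g$. Lemma 4 applies with $\sigma^2=\sigma_s^2+\sigma_t^2$ and $a=a_s+a_t$. Take $Y=(X_1+U_j)/L+\sqrt\eta$, and replace (6) by
$$\frac w4J(Y)+\theta\,\mathbb E\min(Y^+,K)\ge e_K(w,\theta)-\theta K\Pr(Y<0).$$
This is the definition of $e_K$ and needs no independence. The result is the same bound with $A=\zeta w_{\rm joint}^{1/3}$.

For the upper bound, both encoders use the price $p(X_k)$ built from these summed parameters. Step 1 and the energy correction of Step 3 apply unchanged.

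Let both encoders sleep whenever the battery holds less than the largest possible expenditure of one slot. This decision is independent of the current states, and sleeping freezes the queue. The active slots therefore follow the nominal chain. Its mean expenditure is $\bar E-\gamma$, so the battery level tends to infinity and there are finitely many such sleeps. Thus (15) holds with the new $A$, and Step 4 gives the limit.

Finally, Hölder's inequality gives
$$\sigma_s+\sigma_t\le\Big[(\sigma_s^4/a_s)^{1/3}+(\sigma_t^4/a_t)^{1/3}\Big]^{3/4}(a_s+a_t)^{1/4},$$
with equality exactly when $a_i$ is proportional to $\sigma_i$. Substitution in (5) proves (16). ∎

### A. Numerical Results

We evaluate (5) for Example 1, where $\sigma_s^2=\sigma_t^2=1/4$. Differentiating the optimality conditions gives
$$a_s=\mathbb E\frac{f^*R^*}{\mu(2R^*-1)}\approx105.0,\qquad a_t=\frac1\mu=36.$$
Hence $\kappa_{\rm joint}\approx1.68\times10^{-3}$ and $\kappa_{\rm sep}\approx8.08\times10^{-3}$. Asymptotically, the best separate policy has $4.8$ times the excess distortion of the best joint policy at equal delay. At equal distortion, it needs $2.2$ times the delay.

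## V. Limited Signalling

In this section we ask how much the encoders must tell each other to remove the loss.

**Proposition 11.** *Assume (A1)–(A3), and let $r=r(L)$. As $L\to\infty$,*
$$L^2\big[D_r(L)-D_\infty\big]\longrightarrow\begin{cases}\kappa_{\rm sep}&\text{if } L^2r\to0,\\ \kappa_{\rm joint}&\text{if } L^2r/\ln L\to\infty.\end{cases}$$

**Remark 12.** The queue takes about $L^2$ slots to move by an amount comparable to its mean. Coordination is useless to leading order if it conveys a vanishing amount of information in that time. Slightly more than $\ln L$ nats in that time are enough for the full benefit.

*Proof.* The first case follows from Propositions 2 and 6. In the second case, the lower bound follows from Proposition 9, since a joint policy can simulate any signalling policy. It remains to construct a policy.

Use the price rule with the summed parameters, and divide time into epochs. At the start of an epoch, both encoders know the nominal queue length $x$. They use the price $p=p(x)$ throughout the epoch and set
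$$\Delta=\frac{\eta}{4\nu(x+x_0)}.$$
After each slot, each encoder signals whether the sum of its increments in this epoch exceeds $\Delta$ in modulus. The epoch ends when either sum does, or after $\lceil\Delta^2\rceil$ slots. Each encoder then reports how often each of its states occurred in the epoch.

These reports determine the new queue length. If $\Delta\le1$, the epoch has one slot and both states are revealed. If $\Delta>1$, then $x+x_0\ge4\Delta/\eta$, and every slot of the epoch starts with $|X_k-x|\le2\Delta$. For small $\eta$ this forces $X_k>B$. No service is then unused, so the counts determine the total change.

In both cases Lemma 8 applies with $\hat X_k=x$, because $\nu(X_k+x_0)\le2\nu(x+x_0)$. A slot with $X_k\le B$ is an epoch by itself. The regeneration argument of Step 1 therefore applies to the chain that also records the progress of the current epoch. Steps 3 and 4 then give the constant $\kappa_{\rm joint}$, with separate batteries, provided that $\eta\to0$.

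We now bound the signalling rate. Over $j$ slots at price $p$, each encoder's sum has mean $O(|p|j)$ and variance $O(j)$. By Kolmogorov's maximal inequality, the epoch lasts at least $c\min(\Delta^2,\Delta/|p|)$ slots with probability at least $1/2$. By (11), its conditional mean length $m$ satisfies
$$1\le Cm(\Delta^{-2}+p^2)\le C\eta^{-2}m\big(\bar\rho(p)+\ell^{-2}\big).$$
Sum this over epochs and use (10). The expected number of epochs per slot is asymptotically at most $C\eta^{-2}\ell^{-2}$.

An epoch has at most $\ell^2$ slots. Its length, final flags and counts can thus be encoded in $O(\ln\ell)$ nats, and they determine its whole transcript. Since $\ell$ is of order $L$, the signalling rate is $O(\eta^{-2}L^{-2}\ln L)$. This is at most $r$ if $\eta\to0$ slowly enough. ∎

## VI. Conclusions

We determined the large-delay trade-off for separately managed source and channel encoders, with an infinite battery, independent i.i.d. states and a nondegenerate operating point. Agreeing on a constant rate is asymptotically the best that the encoders can do. They retain the inverse-square decay of the excess distortion, but their queue margins add, which gives the explicit loss in (5). Access to the buffer levels removes this loss, and so does signalling at any rate much larger than $L^{-2}\ln L$.

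The logarithmic gap in Proposition 11 remains open. So do the case in which exactly one encoder sees the queue, and the extensions to finite batteries and to states with memory.
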